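# Conditional Lower Bounds for Exact Counting of Theory Models, and Linear-Time Truth Maintenance without Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The models of a deterministic decomposable negation normal form (d-DNNF) can be counted with linearly many arithmetic operations, but the operands may have one bit per atom. We show that, under standard hypotheses, no exact counting algorithm avoids a polynomial penalty for this.

For d-DNNFs of size $m$ over $n$ atoms, time $O(mn^{1-\epsilon})$ would refute the Strong Exponential Time Hypothesis, so the usual traversal is essentially optimal. For CNFs with $N$ clauses and treewidth $w$, time $O(2^{\alpha w}N^{\beta})$ with $\alpha+\beta<5/2$ would give an exponential speedup for Max-3-SAT. Barring such a speedup, the familiar bound $2^wN\,\mathrm{poly}(w)$ is attainable for consistency but not for counting. For ordered binary decision diagrams of size $m$, time $O(m^{2-\epsilon})$ would refute the $k$-cycle hypothesis.

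We then show, unconditionally, that the applications which motivated d-DNNF escape these bounds. Complete truth maintenance and minimum-cardinality belief revision take deterministic linear time, with words of logarithmic length, on every DNNF. Neither determinism nor smoothness is needed.

## 1 Introduction

Knowledge compilation translates a propositional theory into a form on which queries are cheap [10]. Among such forms, d-DNNF is the standard one for counting. Darwiche [8] introduced it with three results:

1. Theories of bounded treewidth, and theories given as free binary decision diagrams (FBDDs), can be compiled into d-DNNF in linear time.
2. One traversal of a smooth d-DNNF counts its models. A second gives the count after any one literal is asserted, retracted or flipped.
3. These counts support complete truth maintenance and belief revision in linear time.

The second and third results rest on two conventions. An arithmetic operation is charged unit time, although a count over $n$ atoms can have $n$ bits. And smoothing is assumed to cost a constant factor, although the general procedure costs a factor of $n$. Without these conventions, the bounds become at least quadratic.

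The cost of long integers is well known; Samer and Szeider [18], for example, carry it as a separate factor. One might nevertheless expect a better organization of the arithmetic to remove it. This is what happens for the product of $n$ small integers, where a balanced order of multiplication turns quadratic time into quasi-linear time. We know of no earlier superlinear lower bound for exact counting on d-DNNF.

This paper makes two contributions. The first is evidence that the cost cannot be removed, either for d-DNNF in general or for the two classes of [8]. The bounds apply to all algorithms, whether or not they traverse the compiled form.

| Input | Known time, up to logarithmic and $\mathrm{poly}(w)$ factors | Time excluded | Hypothesis |
|---|---|---|---|
| smooth d-DNNF | $mn$ | $mn^{1-\epsilon}$ | SETH |
| 3-CNF of treewidth $w$ | $2^wN^2$, or $8^wN$ | $2^{\alpha w}N^\beta$ with $\alpha+\beta<5/2$ | Max-3-SAT |
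| OBDD | $m^2$ | $m^{2-\epsilon}$ | $k$-cycle |

The first and third bounds are tight in the exponent. The second is not, but it separates counting from consistency. Consistency can be decided in time linear in $N$ with base $2$ in the treewidth, while quasi-linear counting needs base at least $2^{3/2}$.

The second contribution is an algorithm that answers the truth maintenance and belief revision queries of [8] without counting models. It takes linear time under neither convention, and it works on every DNNF. This is a real extension, since DNNF is exponentially more succinct than d-DNNF [6, 17]. For smooth DNNFs, linear-time detection of entailed literals is familiar [11]. Shih et al. [19] give near-linear smoothing for structured circuits, which our algorithm does not require.

Several ideas are borrowed. Encoding many evaluations of a circuit in one large object is the idea behind Williams's Merlin–Arthur protocol [21]; we use an integer version of it. Our first lower bound is also close in spirit to the Subset Sum bounds of Abboud et al. [1]. Covering the constraints of a problem by arcs of a circle is due to Lincoln, Vassilevska Williams and Williams [14]. Flows on the graph of a dynamic program were studied by Martin, Rardin and Campbell [16].

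Section 2 fixes the definitions and hypotheses. Sections 3 to 5 give the lower bounds, and Sections 6 and 7 give the algorithms. All proofs are in the Appendix.

## 2 Deterministic DNNF and the Cost Model

A negation normal form is a rooted acyclic graph whose leaves are literals or constants and whose other nodes are conjunctions or disjunctions. Its size $m$ is its number of edges, and $n$ denotes the number of atoms.

**Definition 1** [8]. A negation normal form is a *DNNF* if the children of each conjunction share no atoms. It is a *d-DNNF* if, in addition, the children of each disjunction are pairwise inconsistent. It is *smooth* if the children of each disjunction mention the same atoms.

The definition of smoothness in [8] also asks that both literals of each atom appear. This can be arranged in linear time. We write $\mathrm{Models\#}(\Delta)$ for the number of models of $\Delta$.

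Time is measured on a random access machine whose words have length logarithmic in the input size. *Quasi-linear* means linear up to polylogarithmic factors. Integer multiplication, Chinese remaindering and reduction modulo many numbers all take quasi-linear time [12].

We refer to four hypotheses:

- **SETH** [13]: for every $\delta>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$.
- **NSETH** [7]: the same holds for nondeterministic algorithms that certify unsatisfiability.
- **Max-3-SAT hypothesis** (see [14]): Max-3-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$ for any $\delta>0$.
- **$k$-cycle hypothesis** [4, 15]: for every $\epsilon>0$ there is a $k$ such that a directed cycle of length $k$ in a graph with $M$ edges cannot be detected in time $O(M^{2-\epsilon})$.

Our lower bounds are stated as reductions, which hold whatever the fate of these hypotheses. Unless a statement says "deterministic", it also applies to bounded-error algorithms, with a bounded-error conclusion.

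## 3 The Cost of Counting Models of d-DNNF

A d-DNNF reads each atom only once in any certificate. We show that a single exact count can nonetheless do the work of a program that reads its variables repeatedly, and can do it for many inputs at once.

**Definition 2.** A *branching program* of length $D$ is a graph with layers $0,\dots,D$ and edges between consecutive layers. The first and last layers each hold one node. Each edge is labeled by a literal or by true. A path from the first layer to the last *accepts* an input if the input satisfies all its labels.

**Theorem 1.** Let $P$ be a branching program of length $D$ with $M\ge2$ edges over $d\ge1$ variables. Let $a_1,\dots,a_K$ be inputs, each accepted by at most $W\ge2$ paths, and put $\lambda=K\log(WK)$. There is a smooth d-DNNF $\Delta$ with
$$n=O\big(D(\lambda+\log M)\big),\qquad m=O(M\log M+dD\lambda),$$
such that $\mathrm{Models\#}(\Delta)$ determines the number of accepting paths of every $a_j$. Building $\Delta$ takes time quasi-linear in the bound on $m$. Recovering the $K$ numbers takes time quasi-linear in the bound on $n$.

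The construction gives each input its own modulus. Each literal is replaced by one integer, whose residues are the truth values of the literal on the different inputs.

For example, let $P$ have two paths, labeled $(x,y)$ and $(\neg x,\mathsf{true})$. Take the inputs $(x,y)=(1,1),(1,0),(0,0)$, with moduli $2,3,5$. The literals $x$, $y$ and $\neg x$ become $25$, $15$ and $6$. The d-DNNF then has $25\cdot15+6=381$ models. The residues of $381$ are $1,0,1$, which are the three outputs of $P$.

Letting the program enumerate half the variables of a formula, and the inputs enumerate the other half, gives our first lower bound. Formulas here are built from $\wedge$, $\vee$ and $\neg$.

**Theorem 2.** Let $0<\epsilon\le1$.

1. If the models of smooth d-DNNFs can be counted in time $O(mn^{1-\epsilon})$, then the models of any formula of size $s$ over $v\le s$ variables can be counted in time $2^{(1-\epsilon/2)v}\mathrm{poly}(s)$. In particular, SETH fails.
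2. If they can be counted in time $O(m^2/\log^c m)$ for every constant $c$, then the models of polynomial-size formulas can be counted in time $O(2^v/v^c)$ for every constant $c$.
3. If a deterministic algorithm decides whether $\mathrm{Models\#}(\Delta)\ge T$, for a smooth d-DNNF $\Delta$ and a binary integer $T$, in time $O(mn^{1-\epsilon})$, then NSETH fails.

The traversal of [8] performs $O(m)$ operations on $n$-bit integers. Under SETH it is therefore optimal up to a factor $n^\epsilon$. For deterministic algorithms, the conclusion of the second item is known to imply that NEXP has no polynomial-size formulas [20, 2].

All disjunctions in our construction are decisions on an atom. Theorem 2 therefore also covers decision-DNNF, the form produced by search-based compilers.

## 4 The Cost of Counting under Small Treewidth

A path decomposition of a CNF is a sequence of sets of atoms, called bags. Each clause lies within some bag, and the bags containing any one atom are consecutive. Its width is the largest bag size minus one. It is a special tree decomposition, and it yields a decomposition tree, in the sense of [8], of no larger width [9].

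A CNF with $N$ clauses and width $w$ compiles into a d-DNNF of size $O(Nw2^w)$ [8]. Consistency can be decided within the same bound. For exact counting there are two standard options, which we state up to factors polynomial in $w$ and $\log N$.

- Evaluating with long integers takes time $2^wN^2$.
- The decomposition can first be given logarithmic depth, at the price of width $3w+2$ [5]. At any one depth, the subtrees then sum over disjoint sets of atoms, so the total time is $8^wN$.

The first option keeps the base $2$, and the second keeps the linear dependence on $N$. We show that one should not expect both.

**Definition 3.** An *$(r,k,q)$-problem* has $k$ variables over a domain of size $q=2^b$, and a list of forbidden tuples. Each tuple gives values to $r$ distinct variables. A *solution* is an assignment that contains no forbidden tuple.

Finding a $k$-clique in an $r$-uniform hypergraph is a special case. For $r=3$, no algorithm with running time $O(q^{(1-\delta)k})$ is known.

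**Theorem 3.** Let $r\ge2$, and let $\alpha,\beta\ge0$ satisfy
$$\alpha+\beta<2+\frac1{r-1}.$$
Suppose that the models of a 3-CNF with $N$ clauses, given with a path decomposition of width $w$, can be counted in time $O(2^{\alpha w}N^\beta)$. Then there is a $\delta>0$ such that, for all sufficiently large multiples $k$ of $2r-1$, the solutions of $(r,k,q)$-problems can be counted in time $O(q^{(1-\delta)k})$.

**Theorem 4.** Under the Max-3-SAT hypothesis, there is no such counting algorithm with $\alpha+\beta<5/2$. In particular, time $O(2^wN^{3/2-\epsilon})$ is impossible, and so is time $c^wN^{1+o(1)}$ for any $c<2^{3/2}$.

The reduction places some of the variables on a circle and lets the bags sweep around it. After one turn, the sweep must return to its starting values. Remembering these values would double the width, so they are recorded in the magnitude of the count instead.

Recording them takes exponentially many atoms, which would normally cancel the gain. But the same record can serve exponentially many sweeps, one for each assignment to the remaining variables. This sharing produces the lower bound.

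For $r=2$, Theorem 3 reaches the threshold $\alpha+\beta=3$ of the first option above. Its conclusion in that case is already achievable by fast matrix multiplication. So this case shows only that any improvement on the threshold would beat exhaustive search for cliques.

## 5 The Cost of Counting Models of OBDDs

An ordered binary decision diagram (OBDD) is an FBDD that tests atoms in a fixed order. The d-DNNFs of Theorem 1 are not OBDDs, since they conjoin large shared subgraphs. A different reduction applies here.

**Theorem 5.** Let $0<\epsilon<1$. Suppose that the models of an OBDD with $m$ nodes, over at most $m$ atoms, can be counted in time $O(m^{2-\epsilon})$. Then, for every fixed $k$, directed $k$-cycles can be detected in time $M^{2-\epsilon}\log^{O(1)}M$. In particular, the $k$-cycle hypothesis fails.

## 6 Complete, Linear-Time Truth Maintenance without Counting

A truth maintenance system uses counts only to compare them with zero. We now answer its queries directly.

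Constants can be simplified away in linear time, and the theories true and false are handled trivially. We therefore assume that all leaves are literals and that all nodes are reachable from the root.

**Definition 4.** A *certificate* of a DNNF is obtained by starting at the root and following every child of each conjunction reached and one child of each disjunction reached.

By decomposability, a certificate is a tree that mentions each atom at most once. Its leaves form a consistent term, and the DNNF is equivalent to the disjunction of these terms.

A literal therefore holds in some model exactly when it labels a leaf or some certificate omits its atom. Smoothing serves to eliminate the second case. We instead detect that case for all atoms at once.

**Definition 5.** A *flow* of value $F$ assigns positive integers $\phi$ to the nodes and edges of a DNNF, subject to these conditions:

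- The root has flow $F$. Every other node has the total flow of its incoming edges.
- Each edge leaving a conjunction carries the full flow of that conjunction.
- The flows on the edges leaving a disjunction add up to the flow of that disjunction.

**Theorem 6.** Every DNNF of size $m$ has a flow in which all numbers are at most $m+1$, and one can be computed in time $O(m+1)$. For any flow of value $F$, an atom occurs in every certificate if and only if the leaves mentioning it have total flow $F$.

The algorithm takes two traversals. First, each node other than the root designates one of its incoming edges.

1. *Upward.* A leaf has demand $1$. An edge has the demand of its child if it is designated, and demand $1$ otherwise. An internal node has the total demand of its outgoing edges.
2. *Downward.* The flow of the root is its demand. A conjunction copies its flow to each outgoing edge. A disjunction gives each outgoing edge its demand, and adds any surplus to the first.

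Consider $(A\wedge(B\vee C))\vee(A\wedge\neg B)$, with the leaf $A$ shared. This DNNF is neither smooth nor deterministic. If $A$ designates its first incoming edge, the root has flow $5$. The leaves $A$, $B$, $C$ and $\neg B$ receive $5$, $2$, $1$ and $2$. Hence $A$ is the only atom present in every certificate, and it is the only entailed literal.

**Theorem 7.** Let $\Delta$ be any DNNF and $\mathbf S$ a consistent set of literals. In deterministic time $O(m+n)$, one can decide whether $\Delta\cup\mathbf S$ is consistent and answer all of the following:

- **Assertion:** for each $l$ whose atom is not in $\mathbf S$, is $\Delta\cup\mathbf S\cup\{l\}$ consistent?
- **Retraction:** for each $l\in\mathbf S$, is $\Delta\cup(\mathbf S\setminus\{l\})$ consistent?
- **Flipping:** for each $l\in\mathbf S$, is $\Delta\cup(\mathbf S\setminus\{l\})\cup\{\neg l\}$ consistent?

The assertion queries identify all entailed literals.

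## 7 Complete, Linear-Time Belief Revision without Smoothing

Belief revision in [8] keeps the models of $\Delta\cup\mathbf S$ that falsify the fewest atoms from a given set $\Sigma$. It then reports the literals true in all of them. Smoothness is used because an omitted atom of $\Sigma$ must be set to true. We store this information separately.

**Definition 6.** Let $\sigma$ be a consistent set of literals. A *model of the pair* $(\Delta,\sigma)$ is an assignment that, for some certificate of $\Delta$, satisfies the certificate and satisfies each literal of $\sigma$ whose atom the certificate omits.

The models of $(\Delta,\emptyset)$ are those of $\Delta$. A *cost function* gives each literal a nonnegative integer of $O(\log(m+n))$ bits. The cost of an assignment is the total cost of the literals it satisfies.

**Theorem 8.** Let $\Delta$ be a consistent DNNF. Given $(\Delta,\sigma)$ and a cost function, one can compute the following in deterministic time $O(m+n)$:

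1. the minimum cost of a model;
2. a pair $(\Delta',\sigma')$, with $\Delta'$ a subgraph of $\Delta$, whose models are exactly those of minimum cost;
3. the literals true in all these models.

Belief revision takes two applications. The first charges $1$ for the complement of each literal in $\mathbf S$. If the minimum is positive, the evidence is inconsistent; otherwise exactly the models of $\Delta\cup\mathbf S$ remain. The second charges $1$ for each negated atom of $\Sigma$.

The graph never grows, so each further priority level also takes linear time. When $\Sigma$ holds the health atoms of a device, the result predicts the device's behavior under a smallest number of faults.

## 8 Conclusion

We have separated the two uses of d-DNNF in [8]. Truth maintenance and belief revision take linear time on all DNNFs, with no convention about arithmetic or smoothing. Under the stated hypotheses, exact counting carries a polynomial penalty for d-DNNF, for OBDDs, and for CNFs whose treewidth is logarithmic in their size.

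Two gaps remain. We have not determined where between $5/2$ and $3$ the threshold for $\alpha+\beta$ lies. We also do not know whether the bound for OBDDs follows from SETH.

## Appendix: Proofs

### Proof of Theorem 1

Let $q_j$ be the least power of the $j$th prime that exceeds $W$, for $j=1,\dots,K$. These numbers are pairwise coprime, and their product has $\ell=O(\lambda)$ bits. For each label $c$, compute the integer $B_c\in[0,\prod_jq_j)$ that is congruent modulo each $q_j$ to the truth value of $c$ on $a_j$. There are at most $2d+1$ labels.

For $t=1,\dots,D$, introduce a block $Y_t$ of $b=\lceil\log_2M\rceil$ atoms and a block $Z_t$ of $\ell$ atoms. Read each block as a binary number.

For each $t$ and $c$, the sentence $Z_t<B_c$ has exactly $B_c$ models over $Z_t$. It has a smooth d-DNNF of size $O(\ell)$. Compare bits from the most significant, and, once $Z_t$ is known to be smaller, enter a chain of decisions that accepts all values of the remaining bits. Build this d-DNNF once for each pair $(t,c)$.

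Define $\Delta_u$ for the nodes $u$ of $P$, working backwards. The final node gets true. Suppose $u$ is in layer $t-1$, with outgoing edges numbered from $0$. Then $\Delta_u$ is a decision tree on $Y_t$. If $Y_t$ is the number of an edge with label $c$ and head $u'$, the tree continues with
$$(Z_t<B_c)\wedge\Delta_{u'}.$$
Otherwise it rejects. Remove false branches. This takes $O(b)$ nodes per edge of $P$.

Unless it is false, $\Delta_u$ mentions exactly the blocks $t,\dots,D$. The form is thus decomposable and smooth, and it is deterministic because its disjunctions are decisions. Let $\Delta$ be the form at the initial node. It has the stated size and number of atoms, and
$$\mathrm{Models\#}(\Delta)=\sum_{\pi}\ \prod_{e\in\pi}B_{\mathrm{label}(e)},$$
where $\pi$ ranges over the paths from the first layer to the last.

Modulo $q_j$, a path contributes $1$ if it accepts $a_j$ and $0$ otherwise. The number of accepting paths is less than $q_j$, so it equals the residue. The time bounds follow from fast Chinese remaindering and simultaneous reduction. ∎

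### Proof of Theorem 2

A formula of size $s$ has a branching program of length $O(s)$ and size $O(s^2)$ with one accepting path for each model and none for other inputs. The program evaluates the leaves from left to right, remembering which leaf must be tested next.

Split the variables into two halves. For each assignment to the first half, make a copy of the program with that assignment substituted. Join a new initial node to all copies and merge their final nodes. Take all assignments to the second half as the inputs $a_j$.

The numbers of accepting paths add up to the number of models of the formula. Theorem 1 applies with $K,W=O(2^{v/2})$. Both $m$ and $n$, as well as the time for construction and recovery, are at most $2^{v/2}\mathrm{poly}(s)$. Substituting these bounds proves the first two items.

For the third item, guess the count $T$, which has at most $n+1$ bits. Verify it by testing the thresholds $T$ and $T+1$. Recover the number of models of the formula, and accept if it is zero. This certifies unsatisfiability in nondeterministic time $2^{(1-\epsilon/2)v}\mathrm{poly}(s)$. ∎

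### Proof of Theorem 3

Write $k=(2r-1)g$, and put
$$p=rg,\qquad e=(r-1)g,\qquad a=e+1\le p.$$
Place $p$ of the variables on a circle as $v_0,\dots,v_{p-1}$, with indices taken modulo $p$. Call the other $e$ variables *outer*. The implicit constants below may depend on $k$ and $r$.

**Runs.** Any set of at most $r$ circle variables lies within $a$ consecutive positions. Indeed, if the set is nonempty, one of its gaps has length at least $p/r=g$. The complementary arc contains at most $p-g+1=a$ positions.

A *run* consists of an assignment $z$ to the outer variables and a sequence of domain values $u_0,\dots,u_{p+a-1}$, subject to one condition. For each $i=0,\dots,p-1$, the assignment
$$z,\quad v_i=u_i,\ \dots,\ v_{i+a-1}=u_{i+a-1}$$
contains no forbidden tuple.

Put $K=q^a$. Let $y,y'\in[0,K)$ be the integers whose binary expansions are $(u_0,\dots,u_{a-1})$ and $(u_p,\dots,u_{p+a-1})$. The equation $y=y'$ says that the sequence has period $p$. Since every forbidden tuple is tested in some window, the runs with $y=y'$ correspond bijectively to the solutions.

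There are fewer than $2^L$ runs, where $L=b(k+a)+1$. We construct a CNF $\Gamma$ with
$$\mathrm{Models\#}(\Gamma)=\sum_{\text{runs}}2^{L(y+K-1-y')}. \tag{1}$$
No carries occur when this sum is written in base $2^L$. Its digit in position $K-1$ is therefore the number of solutions.

**The CNF.** We maintain $a$ cells, numbered from $0$. At any point of the construction, each cell is represented by $b$ *current* atoms.

*Opening.* Create atoms for all cells; they represent $u_0,\dots,u_{a-1}$. For the atom $x$ representing the bit of $y$ with place value $2^h$, introduce $L2^h$ new atoms $f$, each with the clause $x\vee\neg f$. For a given $y$, these new atoms have exactly $2^{Ly}$ satisfying assignments.

*Stages.* List the outer assignments as $z_1,\dots,z_Q$, where $Q=q^e$. Introduce atoms $s_0,\dots,s_Q$ and $t_1,\dots,t_Q$, with the constraints
$$\neg s_0,\qquad s_Q,\qquad s_j\equiv(s_{j-1}\vee t_j),\qquad\neg s_{j-1}\vee\neg t_j.$$
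These say that exactly one $t_j$ is true, and that choice determines all the $s_j$.

For $j=1,\dots,Q$ in turn, stage $j$ performs the following two steps for each $i=0,\dots,p-1$.

1. For $i\le i'<i+a$, interpret cell $i'\bmod a$ as the value of $v_{i'}$. Consider each forbidden tuple that involves only these variables and outer variables, and that agrees with $z_j$. Add a clause saying that $t_j$ is false or that some current atom disagrees with the tuple.
2. Replace the atoms of cell $i\bmod a$, one at a time, by new atoms. For an old atom $x$ and its replacement $x'$, add the clauses for $t_j\vee(x'\equiv x)$.

If $t_j$ is false, stage $j$ copies the cells and imposes nothing else. If $t_j$ is true, step 2 freely chooses $u_{i+a}$, and step 1 imposes the condition of a run with $z=z_j$. The satisfying assignments of the cell atoms and stage atoms thus correspond bijectively to runs.

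*Closing.* After the last stage, cell $i'\bmod a$ holds $u_{i'}$, for $p\le i'<p+a$. For the atom $x$ representing the bit of $y'$ with place value $2^h$, introduce $L2^h$ new atoms $f$, each with the clause $\neg x\vee\neg f$. These contribute the factor $2^{L(K-1-y')}$, which proves (1).

Finally, replace each long clause $l_1\vee\dots\vee l_h$ by the definitions $d_2\equiv(l_1\vee l_2)$, $d_3\equiv(d_2\vee l_3)$, and so on, together with the unit clause $d_h$. The result is a 3-CNF with the same number of models.

**Width and size.** Process the clauses in the order of the construction, placing the constraints on $s_j$ and $t_j$ in stage $j$. Each bag needs only the $ab$ current atoms, the atoms $s_{j-1},s_j,t_j$ of the present stage, and two further atoms. Each atom is needed during one interval. Hence $w\le ab+4$.

The opening and closing use $O(LK)$ clauses. Each stage uses $O(q^rb)$ clauses. Therefore
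$$2^w=O(q^{e+1}),\qquad N=O(q^{e+r}\log q).$$

**Running time.** Let $\eta=2+1/(r-1)-\alpha-\beta>0$. Then $(\alpha+\beta)e=k-\eta e$, and $k/3\le e\le k/2$. The assumed algorithm counts the models of $\Gamma$ in time
$$O\big(q^{\,k-\eta k/3+\alpha+\beta(r+1)}\big).$$
Writing the instance and extracting the digit take time $O(q^{k/2+r+1})$. For large $k$, both bounds are $O(q^{(1-\delta)k})$ with $\delta=\min(\eta,1)/4$. ∎

### Proof of Theorem 4

Apply Theorem 3 with $r=3$, and fix a suitable $k$. The remaining step is standard [14].

Split the $v$ variables of a Max-3-SAT instance into $k$ blocks of $\lceil v/k\rceil$ bits, padding if necessary. Assign each clause to a triple of blocks that contains its variables. For each triple, guess how many of its clauses are satisfied. There are polynomially many joint guesses, since $k$ is constant.

Each guess defines a $(3,k,q)$-problem with $q=2^{\lceil v/k\rceil}$: forbid the values of a triple that do not attain the guessed number. The optimum is the largest total among the guesses that have a solution. This solves Max-3-SAT in time $2^{(1-\delta)v}$ times a polynomial. ∎

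### Proof of Theorem 5

Let the graph have $M\ge2$ edges and no isolated vertices. Number its vertices $0,\dots,K-1$, so that $K\le2M$. Put $b=\lceil\log_2M\rceil$ and $L=kb+1$. There are fewer than $2^L$ walks of length $k$.

Put $H=L(K-1)$, and order the atoms as
$$x_0,\dots,x_H,\quad Y_1,\dots,Y_k,\quad x'_1,\dots,x'_H,$$
where each block $Y_t$ has $b$ atoms. The OBDD has three parts.

1. It reads the $x$ atoms until it finds a true one. If that atom is $x_{Li}$, it starts a walk at vertex $i$. In every other case it rejects.
2. For $t=1,\dots,k$, it reads $Y_t$ as the number of an edge leaving the current vertex and follows that edge. It rejects if there is no such edge.
3. If the walk ends at vertex $j$, it accepts exactly when $x'_h$ is true for all $h>Lj$. All end vertices enter one shared chain of tests.

The diagram has $O(LK+kMb)=O(M\log M)$ nodes. A walk from $i$ to $j$ leaves $H-Li$ of the $x$ atoms free, and $Lj$ of the $x'$ atoms. The number of models is therefore
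$$\sum_{\text{walks from }i\text{ to }j}2^{L(K-1-i+j)}.$$
In base $2^L$, the digit in position $K-1$ counts the closed walks of length $k$.

To detect simple cycles, use color-coding [3]. Color the vertices with residues modulo $k$, and keep only the edges from one color to the next. Every remaining closed walk of length $k$ is a simple cycle. For fixed $k$, a deterministically constructible family of $O(\log M)$ colorings preserves each $k$-cycle at least once. ∎

### Proof of Theorem 6

**The criterion.** For any function $h$ on the nodes, the first condition of Definition 5 gives
$$\sum_{u\text{ internal}}\Big(\phi(u)h(u)-\sum_{e=(u,u')}\phi(e)h(u')\Big)=F\,h(\mathrm{root})-\sum_{u\text{ leaf}}\phi(u)h(u). \tag{2}$$

Fix an atom $x$. Let $h(u)=1$ if $x$ occurs at or below $u$, and $h(u)=0$ otherwise. By decomposability, the term of each conjunction on the left of (2) is zero. The term of a disjunction $u$ is
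$$\sum_{e=(u,u')}\phi(e)\big(h(u)-h(u')\big),$$
and each summand is nonnegative.

Edge flows are positive. So the leaves of $x$ have total flow $F$ exactly when the root mentions $x$ and no edge leads from a disjunction that mentions $x$ to a child that does not.

If this condition holds, we can descend in any certificate through nodes that mention $x$ until we reach a leaf. So every certificate contains $x$.

If it fails, either the root does not mention $x$, or there is such an edge $(u,u')$. In the latter case, take a path from the root to $u$, continue to $u'$, and complete this to a certificate. The side branches at conjunctions on the path avoid $x$, because $x$ occurs below $u$. The certificate therefore omits $x$.

**The algorithm.** The designated edges form a spanning tree. The demand of the root is the number of leaves plus the number of undesignated edges, which is at most $m+1$.

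In the downward pass, every node and every edge receives at least its demand. This follows by induction, since a node receives at least the flow of its designated edge. The result is therefore a flow.

It remains to bound the numbers. For leaves, the argument above gives $\phi(u)\le F$. For an internal node $u_0$, apply (2) with $h(u)=1$ exactly when $u_0$ is at or below $u$. The right side is $F$, and the term of $u_0$ is $\phi(u_0)$. Since $u_0$ mentions an atom, at most one child of any conjunction can reach it. All other terms are thus nonnegative, and $\phi(u_0)\le F\le m+1$. ∎

### Proof of Theorem 7

Call a leaf a *conflict* if its complement is in $\mathbf S$. Replace all conflicts by false, simplify, and remove unreachable nodes. The certificates of the resulting DNNF $\Delta_{\mathbf S}$ are exactly the conflict-free certificates of $\Delta$. Thus $\Delta\cup\mathbf S$ is consistent if and only if $\Delta_{\mathbf S}$ is not false. If it is not false, use Theorem 6 to find the atoms omitted by some certificate of $\Delta_{\mathbf S}$.

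*Assertion* of $l$ is consistent exactly when $l$ labels a leaf of $\Delta_{\mathbf S}$, or some certificate of $\Delta_{\mathbf S}$ omits its atom.

*Flipping* $l\in\mathbf S$ is consistent exactly when some certificate of $\Delta_{\mathbf S}$ omits its atom, or some certificate of $\Delta$ has $\neg l$ as its only conflict. The first case has already been computed. For the second, we make two traversals of $\Delta$.

Let $\mathrm{in}(u)$ be the least number of conflicts in a certificate rooted at $u$. It is computed by sums at conjunctions and minima at disjunctions. Set $\mathrm{out}(\mathrm{root})=0$. For any other node $u'$, let $\mathrm{out}(u')$ be the minimum, over the edges $(u,u')$, of

- $\mathrm{out}(u)$, if $u$ is a disjunction;
- $\mathrm{out}(u)+\mathrm{in}(u)-\mathrm{in}(u')$, if $u$ is a conjunction.

By induction, $\mathrm{out}(u')$ is the least number of conflicts outside the subtree of $u'$ in a certificate through $u'$. The second case holds exactly when some leaf labeled $\neg l$ has out-value $0$. All these values are at most $n$.

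*Retraction* of $l$ is consistent exactly when $\Delta\cup\mathbf S$ is consistent or flipping $l$ is consistent. ∎

### Proof of Theorem 8

Let $c$ be the cost function. For an atom $x$, let $\mu(x)$ be the cost of its literal in $\sigma$ if there is one, and $\min(c(x),c(\neg x))$ otherwise. Give each leaf $l$ over $x$ the adjusted cost $c(l)-\mu(x)$, which may be negative.

Obtain $\sigma'$ from $\sigma$ as follows. For each atom that $\sigma$ does not mention and whose two literals differ in cost, add the cheaper literal.

A model arising from a certificate $T$ costs at least $\sum_x\mu(x)$ plus the adjusted costs of the leaves of $T$. Equality holds exactly when the model agrees with $\sigma'$ on the atoms that $T$ omits, and such a model always exists.

Compute a value for each node from the adjusted costs, using sums at conjunctions and minima at disjunctions. The minimum cost of a model is $\sum_x\mu(x)$ plus the value of the root. Delete each edge from a disjunction to a child of larger value, and then delete unreachable nodes. Call the result $\Delta'$.

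The adjusted cost of a certificate exceeds the value of the root by the sum, over its disjunction edges, of the child's value minus the parent's value. Each of these differences is nonnegative. So the certificates of $\Delta'$ are exactly the cheapest certificates of $\Delta$, and $(\Delta',\sigma')$ has the required models.

A literal $l$ holds in one of these models exactly when it labels a leaf of $\Delta'$, or when some certificate of $\Delta'$ omits its atom and $\neg l\notin\sigma'$. Theorem 6 decides this for all literals in linear time. A literal holds in all the models exactly when its complement holds in none. Every number used is a sum of $O(n)$ costs or their negatives, so it fits in a constant number of words. ∎
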